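# Unconditionally Positive Time Stepping Beyond First Order: The Sharp Barrier 4q/(2q+1) for A-Stable Marching Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time discretization of $y'+Ay=f$ is unconditionally positive if it preserves nonnegativity for every time-independent, weakly diagonally dominant M-matrix $A$, with no condition linking $A$ to the step size $\tau$. The Bolley–Crouzeix theorem limits classical linear methods with this property to order one. We determine the barrier when the coefficients may depend on $\tau$ and a bounded number of auxiliary vectors may be stored. For every $q\ge1$ we construct an A-stable, unconditionally positive marching scheme with $q$ linear solves per step and maximum-norm error $O(\tau^{4q/(2q+1)})$ for smooth solutions. For $q=1$ a simple modification of the $\theta$-method gives order $4/3$. We prove that no A-stable scheme of this kind has a higher order, whatever its starting procedure. Order two is reached by solving a shifted leapfrog system in one shot, with one additional solve and dense post-processing, once the number of steps exceeds an absolute constant. Source terms enter through time averages that also involve later times. We apply the schemes to the optimality system of a parabolic control problem.

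*Keywords:* Positivity, Order barrier, General linear methods, Leapfrog scheme, Parabolic optimal control

## 1. Introduction

The states of many parabolic control problems are concentrations or densities. A time discretization for such a problem should be accurate, should lead to linear systems that can be solved quickly, and should not create negative values. This paper determines how far these requirements are compatible for a large class of linear schemes.

As a prototype, let $\Omega=(0,1)^d$ with $d\le3$, let $Q=\Omega\times(0,1)$, and minimize
$$\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_{L^2(Q)}^2,\qquad \gamma>0,$$
subject to $\partial_ty-\Delta y=f+u$, $y(\cdot,0)=y_0$, and homogeneous Dirichlet conditions. The optimal control is $u=-p/\gamma$, where
$$\begin{cases}\ \ \,\partial_ty-\Delta y=f-p/\gamma,& y(\cdot,0)=y_0,\\ -\partial_tp-\Delta p=y-y_d,& p(\cdot,1)=0,\end{cases}\tag{1.1}$$
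and $y=p=0$ on $\partial\Omega$. After a monotone discretization in space, and a reversal of time for $p$, each equation has the form
$$y'+Ay=f,\qquad y(0)=y_0,\tag{1.2}$$
with an M-matrix $A$. Reaction–diffusion equations and upwind discretizations of convection lead to the same form.

The backward Euler scheme preserves nonnegativity for all these problems, but has only order one. Li, Liu and Xiao [1] obtained order two for (1.1) with the leapfrog formula. This formula is unstable as a marching method. It becomes unconditionally stable when it is closed by a backward Euler step and all time levels are computed together, as in the boundary value methods of Axelsson and Verwer [2]. Their result shows that a classical obstruction can depend on how a scheme is used. It leads us to ask the same question about positivity, which their scheme gives up: what order can a positive linear scheme have, by marching or in one shot?

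The standard answer is one. Bolley and Crouzeix [3] proved this for classical linear methods, and Spijker [4] proved the corresponding statement for contractivity. Higher order has therefore been sought through step size restrictions [5, 6], through matrix exponentials or nonlinear formulas [7], and through cut-offs or limiters [8, 9].

The closest earlier results concern a single output time and come from applied probability. A positive rational approximation of the exponential is the Laplace transform of a random time, whose variance governs the error. Among phase-type laws with $N$ states and mean one, the least variance is $1/N$, attained by the law that corresponds to backward Euler [10]. See [11] for the relation between these laws and Runge–Kutta methods. General matrix-exponential laws do better and are used for Laplace inversion without overshoot [12]. Battagliola and Peralta [13] recently constructed such laws with variance $O(N^{-2})$. These constructions use $N$ poles adapted to the output time, and do not produce a trajectory by repeating a step of bounded cost.

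In this paper we consider general linear methods that repeat one step with $q$ solves and store a bounded number of vectors. The coefficients may depend on the number of steps, but not on $A$. Positivity is required of the map from the data to each computed time level, and not of the internal step. We prove that the best order of an A-stable, unconditionally positive scheme in this class is exactly
$$\frac{4q}{2q+1}=\frac43,\ \frac85,\ \frac{12}7,\ \dots$$
The constructions are given in Theorems 2.2 and 2.3, and the lower bound in Theorem 3.2. Thus marching schemes approach order two but do not reach it. Theorem 4.1 attains order two, for all sufficiently large numbers of steps, by applying a global post-processing to a shifted version of the leapfrog system of [1].

Several ingredients have precedents. Damping the start of the Crank–Nicolson scheme is a familiar device [14]. The length scale $N^{1/(p+1)}$ associated with a method of order $p$ appears in the work of Brenner and Thomée [15]. Our lower bound rests on a quantitative form of the Daniel–Moore barrier, which Wanner, Hairer and Nørsett proved by order stars [16]. The leapfrog post-processing is related to the time dispersion transforms studied in [17].

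Section 2 constructs the marching schemes, and Section 3 proves their optimality. Section 4 treats the leapfrog system and the problem (1.1). Section 5 concludes, and Appendix A contains an estimate for damped Padé approximants.

## 2. Positive marching schemes and their error estimates

Let $\mathcal M$ be the set of real square matrices, of any size, with nonpositive off-diagonal entries and nonnegative row sums. Write $\|\cdot\|$ for the maximum norm. For $A\in\mathcal M$ and $s\ge0$ we have $e^{-sA}\ge0$ entrywise and $\|e^{-sA}\|\le1$. Since $\mathcal M$ is invariant under positive scaling, we take the final time to be one. Put $\tau=1/N$ and $t_n=n\tau$.

For $f=0$, a *marching scheme of type $(q,m)$* is a general linear method
$$Z+\tau(\mathsf A\otimes A)Z=(\mathsf U\otimes I)X^n,\qquad X^{n+1}=(\mathsf V\otimes I)X^n-\tau(\mathsf B\otimes A)Z.\tag{2.1}$$
Here $X^n$ consists of $m$ stored vectors. The number of stages is arbitrary, but $\det(I+z\mathsf A)$ has degree at most $q$, so that a step needs at most $q$ linear solves. The starting values and outputs are
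$$X^0=G_{\rm in}(\tau A)y_0,\qquad Y^n=G_{\rm out}(\tau A)X^n,$$
where $G_{\rm in}$ and $G_{\rm out}$ are rational vector functions, of any degree, without poles in $\operatorname{Re}z\ge0$. All coefficients are real. They may depend on $N$, but not on $n$ or $A$. The class includes $q$-stage Runge–Kutta methods and, with $q=1$, linear multistep methods.

We have $Y^n=R_n(\tau A)y_0$, where
$$R_n=G_{\rm out}M^nG_{\rm in},\qquad M(z)=\mathsf V-z\mathsf B(I+z\mathsf A)^{-1}\mathsf U.$$
The scheme is *A-stable* if, for $\operatorname{Re}z>0$, the matrix $I+z\mathsf A$ is invertible and $M(z)$ has spectral radius at most one. It is *unconditionally positive* if $R_n(\tau A)\ge0$ for all $A\in\mathcal M$ and $0\le n\le N$.

All schemes constructed in this paper are built from linear combinations and from systems
$$(D\otimes I+I\otimes A)W=V,\tag{2.2}$$
where $D$ is a scalar matrix with spectrum in the open right half-plane. A single shifted solve is the case of a $1\times1$, possibly complex, matrix $D$. Each computed vector then has the form $\int e^{-sA}y_0\,d\psi(s)$ for an exponentially decaying measure $\psi$ on $[0,\infty)$, which we call its *kernel*. Indeed, $y_0$ has kernel $\delta_0$, and if $V$ has kernel $\psi$, then the kernel of $W$ has density
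$$\varphi(s)=\int_{[0,s]}e^{-(s-s')D}\,d\psi(s').$$
We call such a scheme *averaging with variance $v$* if, for $0\le n\le N$, the kernel $\mu_n$ of $Y^n$ is a probability measure with
$$\int s\,d\mu_n(s)=t_n,\qquad \int(s-t_n)^2\,d\mu_n(s)\le v.\tag{2.3}$$

To include a continuous source, set $f(s)=f(1)$ for $s>1$ and replace each system (2.2) by
$$(D\otimes I+I\otimes A)W=V+\int_0^\infty\varphi(s)\otimes f(s)\,ds.\tag{2.4}$$
The weights $\varphi$ do not depend on $A$, and the number of solves is unchanged.

**Lemma 2.1.** *Let $A\in\mathcal M$, and apply an averaging scheme with variance $v$ to (1.2) by the rule (2.4). Then $y_0\ge0$ and $f\ge0$ imply $Y^n\ge0$, and for all data*
$$\|Y^n\|\le\|y_0\|+t_n\max_t\|f(t)\|.$$
*For every $w\in C^2[0,1]$ with $w(0)=y_0$,*
$$\|Y^n-w(t_n)\|\le\frac v2\max\Big\{\max_t\|w''\|,\ \|Aw'(1)\|\Big\}+\max_t\|w'+Aw-f\|.\tag{2.5}$$
*In particular, $\|Y^n-y(t_n)\|\le\frac v2\|A^2y_0\|$ when $f=0$.*

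*Proof.* Let $y$ solve (1.2) on $[0,\infty)$. Integrating the derivative of $e^{-(s-s')D}\otimes y(s)$ over $s>s'$, and then integrating against $\psi$, gives
$$\int d\psi\otimes y=\int_0^\infty(D\varphi\otimes y-\varphi\otimes y')\,ds=(D\otimes I+I\otimes A)\int_0^\infty\varphi\otimes y\,ds-\int_0^\infty\varphi\otimes f\,ds.$$
By (2.4) and induction, each computed vector is the integral of $y$ against its kernel. In particular,
$$Y^n=\int y(s)\,d\mu_n(s).\tag{2.6}$$
This proves positivity and the stability bound.

Continue $w$ beyond $t=1$ as the solution with the constant source $w'(1)+Aw(1)$. The continuation is $C^1$, and $\|w''(s)\|\le\|Aw'(1)\|$ for $s>1$. Taylor's formula and (2.3) bound $\int w\,d\mu_n-w(t_n)$ by the first term in (2.5). The second term follows from $\|y(s)-w(s)\|\le s\max_t\|w'+Aw-f\|$. For the last assertion take $w=y$. ∎

Our first scheme releases the initial value gradually into the $\theta$-method. For $\frac12<\theta\le1$ put
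$$\rho=\frac{1-\theta}{\theta},\qquad\kappa=\frac{2\theta(1-\theta)}{2\theta-1}.$$
Starting from $U^0=0$ and $V=(I+\kappa\tau A)^{-1}y_0$, compute
$$\begin{aligned}(I+\theta\tau A)U^{n+1}&=(I-(1-\theta)\tau A)U^n+(1-\rho)\rho^nV,\\ Y^n&=U^n+\rho^ny_0.\end{aligned}\tag{2.7}$$

**Theorem 2.2.** *For every $\theta\in(\frac12,1]$, the scheme (2.7) is an A-stable, unconditionally positive marching scheme of type $(1,3)$. It is averaging with variance $\tau^2\big((2\theta-1)N+2\kappa^2\big)$. For $\theta=\frac12(1+N^{-1/3})$, every $A\in\mathcal M$, and $0\le n\le N$,*
$$\|Y^n-e^{-t_nA}y_0\|\le\tfrac34\,\tau^{4/3}\|A^2y_0\|.\tag{2.8}$$

*Proof.* The case $\theta=1$ is the backward Euler scheme, so assume $\theta<1$. Store $U^n$, $\rho^nV$ and $\rho^ny_0$. The eigenvalues of $M(z)$ are $\rho$, $\rho$ and
$$r(z)=\frac{1-(1-\theta)z}{1+\theta z},$$
so the scheme is A-stable. Define
$$g_n(z)=\frac1{1+\theta z}\sum_{j=0}^n\rho^{n-j}r(z)^j,\qquad g_{-1}=0.$$
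Since $(r(z)-\rho)(1+\theta z)=(1-\rho)(1-\kappa z)$, we have
$$R_n(z)=\rho^n+\frac{(1-\rho)g_{n-1}(z)}{1+\kappa z}=\rho^n+\frac{r(z)^n-\rho^n}{1-\kappa^2z^2}.\tag{2.9}$$

For $z>0$, small $|\zeta|$ and $t=\rho\zeta$,
$$\begin{aligned}\sum_{n\ge0}g_n(z)\zeta^n&=\frac1{(1-t)\big(1-\zeta+\theta z(1+t)\big)}\\&=\frac1\theta\int_0^\infty e^{-zs-s/\theta}\,\frac1{1-t^2}\exp\Big(\frac{s}{\theta(1-\theta)}\,\frac t{1+t}\Big)ds.\end{aligned}$$
Mehler's formula for the Hermite polynomials [18] states that
$$\frac1{\sqrt{1-t^2}}\exp\Big(\frac{2x^2t}{1+t}\Big)=\sum_{j\ge0}\frac{H_j(x)^2}{2^jj!}\,t^j.$$
With $4x^2=s/(\theta(1-\theta))$, the factor depending on $t$ in our integrand is the square of this series. Its Taylor coefficients are therefore nonnegative. (This is the classical positivity of alternating sums of Laguerre polynomials.) Hence each $g_n$ is the Laplace transform of a nonnegative function, and (2.9) gives $\mu_n\ge0$.

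Expanding the last expression in (2.9) at zero yields
$$R_n(z)=1-nz+\tfrac12\big(n^2+(2\theta-1)n+2\kappa^2(1-\rho^n)\big)z^2+O(z^3).$$
This gives the mass, mean and variance of $\mu_n$. If $2\theta-1=N^{-1/3}$, then $\kappa\le\frac12N^{1/3}$, so the variance is at most $\frac32\tau^{4/3}$. Lemma 2.1 gives (2.8). ∎

For general $q$ we replace Mehler's formula by a pointwise estimate of the kernel.

**Theorem 2.3.** *For all $q\ge1$ and $N\ge1$ there is an A-stable, unconditionally positive marching scheme of type $(q,4)$ that is averaging with variance*
$$v=C_q\,\tau^{4q/(2q+1)}.$$
*Its starting procedure uses at most $3q+5$ solves, and its outputs are linear combinations of the stored vectors. The constant $C_q$ depends only on $q$.*

*Proof.* Constants in this proof depend only on $q$. Put $k=2q+1$ and $\ell=\Lambda N^{1/k}$, where $\Lambda\ge1$ will be chosen large. Let $r$ be the A-stable rational function of degree at most $q$ given by Lemma A.1. For $0\le n\le N$ write
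$$t=n/\ell,\qquad \eta=n\ell^{-k},\qquad r(z/\ell)^n=e^{-tz}\big(1+E_n(z)\big).$$
That lemma and the choice of $\ell$ give
$$|E_n(z)|\le C\eta(1+|z|)^k\quad(|\operatorname{Re}z|\le3),\qquad \eta\le\Lambda^{-2q}\min(t,1).\tag{2.10}$$

*Construction.* Let $\rho=r(1/\ell)$, which lies in $(0,1)$ for large $\Lambda$, and let
$$\Phi(z)=\frac1{(1-z)(1+z/2)(1+z/(2k))^k},\qquad\Psi(z)=\frac{z^2}{(3+z)^3}.$$
The pole of $\Phi(\ell z)(r(z)-\rho)$ at $z=1/\ell$ is removable, and its other poles lie in the open left half-plane. Let $V$ be this rational function of $\tau A$ applied to $y_0$. Let $\widetilde V=b\,\Psi(\ell\tau A)y_0$, where $b\in(0,1]$ is fixed below. Computing $V$ and $\widetilde V$ takes at most $3q+5$ solves. The scheme is
$$U^0=0,\qquad U^{n+1}=r(\tau A)U^n+\rho^nV,\qquad Y^n=U^n+\rho^n(y_0+\widetilde V)-\rho^{2n}\widetilde V.$$
It stores $U^n$, $\rho^nV$, $\rho^n(y_0+\widetilde V)$ and $\rho^{2n}\widetilde V$. A companion realization of $r$ puts it in the form (2.1), with type $(q,4)$. It is A-stable because the eigenvalues of $M(z)$ are $r(z),\rho,\rho,\rho^2$. Moreover,
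$$R_n(z)=\rho^n+\Phi(\ell z)\big(r(z)^n-\rho^n\big)+b(\rho^n-\rho^{2n})\Psi(\ell z).\tag{2.11}$$

*The kernel.* The function $R_n(z/\ell)-\rho^n$ is strictly proper and has all its poles in the open left half-plane. It is thus the Laplace transform of a function $K_n$ on $(0,\infty)$, and we must show that $K_n\ge0$.

Let $\psi$ be the probability density with Laplace transform $(1-z)\Phi(z)$. It is the convolution of an exponential density of rate $2$ with a gamma density of rate $2k$. Hence
$$\psi(s)\le Ce^{-2s}\quad(s\ge0),\qquad\psi(s)\ge ce^{-2s}\quad(s\ge\tfrac1{20}).$$
On the imaginary axis, $\Phi$ and $\Psi$ are the two-sided Laplace transforms of
$$\phi(x)=e^x\int_{x_+}^\infty e^{-s}\psi(s)\,ds,\qquad\chi(x)=e^{-3x}\big(1-6x+\tfrac92x^2\big)\mathbf 1_{x>0},$$
where $x_+=\max(x,0)$. Both functions are $O(e^{-2x})$ for $x>0$. Put $\omega(x)=\min(e^x,e^{-2x})$, and note that $e^{-t-2x}\le\omega(x-t)$ for $x,t\ge0$. We claim that, for $x>0$,
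$$K_n(x)=e^{x-t}\int_{(x-t)_+}^xe^{-s}\psi(s)\,ds+b(e^{-t}-e^{-2t})\chi(x)+O\big(\eta\,\omega(x-t)\big).\tag{2.12}$$

The first term equals $\phi(x-t)-e^{-t}\phi(x)$. The two explicit terms therefore result from replacing $r(z/\ell)^n$ by $e^{-tz}$ and $\rho^n$ by $e^{-t}$. Since $\rho^n=e^{-t}(1+E_n(1))$, the second replacement changes the kernel by $O(\eta e^{-t-2x})$. The first changes it by
$$\frac1{2\pi i}\int_{i\mathbb R}e^{z(x-t)}\Phi(z)E_n(z)\,dz.$$
By (2.10), $\Phi E_n=O(\eta(1+|z|)^{-2})$ in the strip $|\operatorname{Re}z|\le3$, away from the simple poles $1$ and $-2$. Move the contour to $\operatorname{Re}z=-3$ if $x\ge t$, and to $\operatorname{Re}z=3$ if $x<t$. In both cases the residue and the new integral are $O(\eta\,\omega(x-t))$. This proves (2.12).

*Positivity.* Suppose first that $x\ge\frac1{10}$, and let $s_0=\max(x-t,\frac1{20})$. The interval $[s_0,x]$ has length at least $\min(t,\frac1{20})$. The first term of (2.12) is therefore at least
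$$c\,e^{x-t}e^{-3s_0}\min(t,1)\ge c_1\min(t,1)\,\omega(x-t).$$
The second term has modulus at most $C_1b\min(t,1)\,\omega(x-t)$. Fix $b\le c_1/(2C_1)$.

If $0<x<\frac1{10}$, the first term is nonnegative and $\chi(x)\ge c$. The second term is then at least $cb\min(t,1)e^{-t}$, while $\omega(x-t)\le e^{1/10}e^{-t}$.

Combining the two cases with (2.10), we obtain
$$K_n(x)\ge\big(c_2-C\Lambda^{-2q}\big)\min(t,1)\,\omega(x-t)\qquad(x>0).$$
This is nonnegative when $\Lambda$ is large.

*Moments.* We have $\Phi(z)=1+O(z^2)$ and $\Psi(z)=O(z^2)$. By Lemma A.1, $e^zr(z)=1+\beta z^2+O(z^3)$, where $\beta=0$ for $q\ge2$ and $\beta=O(1/\ell)$ for $q=1$. Thus (2.11) gives
$$R_n(z)=e^{-nz}+\big(n\beta+O(\ell^2)\big)z^2+O(z^3).$$
For $q=1$ we have $n\le\ell^3$, so $n\beta=O(\ell^2)$ in all cases. Hence (2.3) holds with $v=C\tau^2\ell^2=C_q\tau^{4q/(2q+1)}$. ∎

**Remark 2.1.** The gain in Theorem 2.2 does not require very fine grids. The best constant for backward Euler in an estimate of the form (2.8) is $\tau/2$, which exceeds $\frac34\tau^{4/3}$ for every $N\ge4$. For $N=1000$ one takes $\theta=0.55$, and the two constants are $5\cdot10^{-4}$ and $7.5\cdot10^{-5}$.

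**Remark 2.2.** The rule (2.4) uses later values of $f$. A causal alternative is
$$Y^n=R_n(\tau A)y_0+\tau\sum_{j=0}^{n}{}''R_{n-j}(\tau A)f(t_j),$$
where the double prime denotes the trapezoidal rule. It is computed by passing each $f(t_j)$ through the starting procedure, at a bounded number of additional solves per step. It is also positive, and its error is at most
$$\tfrac v2\big(\|A^2y_0\|+\max_t\|A^2f\|\big)+\tfrac{\tau^2}{12}\max_t\|A^2f+2Af'+f''\|.$$

## 3. Order barrier for marching schemes

We shall use the following theorem of Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman [19]. If a polynomial $\widetilde P(\zeta,u)$ has degrees at most $m$ in $\zeta$ and $q$ in $u$, and has no zeros with $|\zeta|<1$ and $|u|<1$, then
$$\widetilde P(\zeta,u)=\widetilde P(0,0)\det\big(I-\mathsf K\operatorname{diag}(\zeta I_m,uI_q)\big)\tag{3.1}$$
for a matrix $\mathsf K$ of Euclidean operator norm at most one. Smaller degrees are covered by padding $\mathsf K$ with zeros.

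The Daniel–Moore barrier concerns the Taylor expansion of one fixed method. Our methods change with $N$ and may degenerate as $N\to\infty$. We therefore need a version on an interval of frequencies, with constants that do not depend on the method.

**Lemma 3.1.** *For all $m,q\ge1$ there are $c,\Xi_0>0$ with the following property. Let $P(\zeta,z)$ be a polynomial of degrees at most $m$ and $q$, without zeros in $\{|\zeta|<1,\ \operatorname{Re}z\ge0\}$. Let $0<\Xi\le\Xi_0$ and $0\le\delta\le1$. If, for every $\xi\in(0,\Xi]$, the polynomial $P(\cdot,i\xi)$ has a zero within distance $\delta$ of $e^{i\xi}$, then*
$$\delta\ge c\,\Xi^{2q+1}.$$

*Proof.* Apply (3.1) to $\widetilde P(\zeta,u)=(1+u)^qP\big(\zeta,\frac{1-u}{1+u}\big)$. Put $L=(m+1)(2q+1)$ and
$$\xi_j=\frac{j\Xi}L,\qquad u_j=\frac{1-i\xi_j}{1+i\xi_j},\qquad1\le j\le L.$$
Let $\zeta_j$ be the assumed zero near $e^{i\xi_j}$. By (3.1) there is a nonzero vector $(x_j,w_j)\in\mathbb C^m\times\mathbb C^q$ with
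$$\mathsf K(\zeta_jx_j,u_jw_j)=(x_j,w_j).$$
If $x_j=0$, the same vector would give $P(0,i\xi_j)=0$. So we may normalize $|x_j|=1$.

Since $I-\mathsf K^*\mathsf K$ is positive semidefinite, so is the matrix with entries
$$(\zeta_j\bar\zeta_k-1)\langle x_j,x_k\rangle+(u_j\bar u_k-1)\langle w_j,w_k\rangle.$$
Its diagonal entries are $|\zeta_j|^2-1\le3\delta$, and hence all its entries have modulus at most $3\delta$. Now
$$u_j\bar u_k-1=\frac{-2i(\xi_j-\xi_k)}{(1+i\xi_j)(1-i\xi_k)},\qquad|\zeta_j\bar\zeta_k-e^{i(\xi_j-\xi_k)}|\le3\delta.$$
With $\tilde w_j=\sqrt2\,w_j/(1+i\xi_j)$, division by $i(\xi_j-\xi_k)$ gives
$$\Big|\langle x_j,x_k\rangle\int_0^1e^{i(\xi_j-\xi_k)t}\,dt-\langle\tilde w_j,\tilde w_k\rangle\Big|\le\frac{6L\delta}\Xi\qquad(j\ne k).\tag{3.2}$$

Let $G$ be the Gram matrix of the functions $e^{i\xi_jt}x_j$ in $L^2(0,1;\mathbb C^m)$. Let $H$ be the Gram matrix of the vectors $\tilde w_j$, so that $\operatorname{rank}H\le q$. Inequality (3.2) controls $G-H$ off the diagonal. We control part of the diagonal by counting ranks.

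Replacing each exponential by its Taylor polynomial of degree $2q$ shows that $G$ is within $C\Xi^{2q+1}$ of a matrix of rank at most $m(2q+1)$. Put $\varepsilon=\delta/\Xi+\Xi^{2q+1}$. The diagonal part of $G-H$ is then within $C\varepsilon$ of a matrix of rank at most
$$m(2q+1)+q=L-(q+1).$$
The singular values of a diagonal matrix are the moduli of its entries. Hence at least $q+1$ diagonal entries of $G-H$ are $O(\varepsilon)$. Let $J$ be a set of $q+1$ such indices. The principal submatrix $G_J$ differs by $O(\varepsilon)$ from the singular matrix $H_J$, so
$$\lambda_{\min}(G_J)\le C\varepsilon.\tag{3.3}$$

On the other hand, let $\sum_{j\in J}|\alpha_j|^2=1$. Then
$$\sum_{j\in J}\alpha_je^{i\xi_jt}x_j=\sum_{k=0}^q\frac{(i\Xi t)^k}{k!}\sum_{j\in J}(j/L)^k\alpha_jx_j+O(\Xi^{q+1}).$$
The Vandermonde matrix $((j/L)^k)$ is invertible, there are only finitely many sets $J$, and the monomials are linearly independent. For small $\Xi_0$ the $L^2$ norm of this sum is therefore at least $c\,\Xi^q$. Together with (3.3), this gives
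$$c\,\Xi^{2q}\le C\big(\delta/\Xi+\Xi^{2q+1}\big).$$
Decreasing $\Xi_0$ absorbs the last term. ∎

The lower bound needs accuracy only on three nonstiff scalar equations. Put
$$\mathcal E=\max_{\lambda\in\{1,2,3\}}\ \max_{0\le n\le N}\big|R_n(\tau\lambda)-e^{-\lambda t_n}\big|.$$

**Theorem 3.2.** *For all $q,m\ge1$ there are $c>0$ and $N_0$, depending only on $q$ and $m$, such that every A-stable, unconditionally positive marching scheme of type $(q,m)$ with $N\ge N_0$ steps satisfies*
$$\mathcal E\ge c\,\tau^{4q/(2q+1)}.$$

*Proof.* We first pass from matrices to measures, as in [3]. Let $\tau A$ be the symmetric tridiagonal matrix of size $k+1$ with diagonal entries $z>0$ and off-diagonal entries $-\varepsilon$, where $0<2\varepsilon<z$. The entry $(1,k+1)$ of $R_n(\tau A)$ is
$$\frac{(-\varepsilon)^k}{k!}R_n^{(k)}(z)+O(\varepsilon^{k+1}).$$
Thus $R_n$ is completely monotone. By Bernstein's theorem and analytic continuation, there is a measure $\mu_n\ge0$ with $R_n(\tau\lambda)=\int e^{-\lambda s}d\mu_n(s)$ for $\operatorname{Re}\lambda>0$.

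Next we show that positivity extends the accuracy to a whole band of frequencies. We may assume that $\mathcal E$ is smaller than any fixed constant depending on $m$. Put $x=s-t_n$ and $d\nu_n=e^{-x}d\mu_n$. The definition of $\mathcal E$ gives
$$\int d\nu_n=1+O(\mathcal E),\qquad\int(1-e^{-x})^2d\nu_n=\int(e^{-x}-2e^{-2x}+e^{-3x})\,d\mu_n=O(\mathcal E).$$
For $\xi\ge0$ define
$$a_n(\xi)=e^{n(\tau+i\xi)}R_n(\tau+i\xi)=\int e^{-i\xi x/\tau}\,d\nu_n.$$
We have
$$|e^{-i\xi x/\tau}-1|\le(2+\xi/\tau)\min(1,|x|)\le2(2+\xi/\tau)\,|1-e^{-x}|.$$
The Cauchy–Schwarz inequality therefore yields
$$|a_n(\xi)-1|\le C(1+\xi/\tau)\sqrt{\mathcal E},\qquad0\le n\le N.\tag{3.4}$$
Set $\Xi=\min(\Xi_0,c_m\tau/\sqrt{\mathcal E})$, with $c_m>0$ so small that $|a_n(\xi)-1|<5^{-m}$ for $0\le\xi\le\Xi$.

Fix such a $\xi$. Let $w_1,\dots,w_m$ be the eigenvalues of $e^{\tau+i\xi}M(\tau+i\xi)$, with multiplicity, and put $K=\lfloor N/m\rfloor$. Suppose that for each $j$ there is an integer $k_j\in[1,K]$ with $|1-w_j^{k_j}|\ge\frac12$. Write
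$$\prod_{j=1}^m\frac{X^{k_j}-w_j^{k_j}}{1-w_j^{k_j}}=\sum_{n=0}^N\alpha_nX^n.$$
Then $\sum\alpha_n=1$ and $\sum|\alpha_n|\le5^m$. This polynomial is divisible by $\prod_j(X-w_j)$, so the Cayley–Hamilton theorem gives $\sum\alpha_na_n(\xi)=0$. This contradicts $|a_n(\xi)-1|<5^{-m}$.

Consequently some eigenvalue $w$ satisfies $|1-w^k|<\frac12$ for all $0\le k\le K$. For this eigenvalue,
$$|1-w|=\frac{|1-w^K|}{|1+w+\dots+w^{K-1}|}\le\frac1K.\tag{3.5}$$

Finally, consider
$$P_0(\zeta,z)=\det(I+z\mathsf A)\det\big(I-\zeta M(z)\big)=\det\begin{pmatrix}I-\zeta\mathsf V&\zeta z\mathsf B\\-\mathsf U&I+z\mathsf A\end{pmatrix}.$$
This is a polynomial of degree at most $m$ in $\zeta$. By A-stability, the coefficients of $\det(I-\zeta M(z))$ stay bounded as $z\to+\infty$, so $P_0$ has degree at most $q$ in $z$. Also by A-stability, $P(\zeta,z)=P_0(\zeta,z+\tau)$ has no zeros with $|\zeta|<1$ and $\operatorname{Re}z\ge0$.

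By (3.5), the zero $e^{\tau+i\xi}/w$ of $P(\cdot,i\xi)$ is within $C\tau$ of $e^{i\xi}$. Lemma 3.1 gives $\Xi^{2q+1}\le C\tau$. For large $N$ this forces $\Xi<\Xi_0$, and hence
$$c_m\tau/\sqrt{\mathcal E}\le C\tau^{1/(2q+1)}.$$
This is the assertion. ∎

**Remark 3.1.** The proof uses positivity only for three-point discretizations of one-dimensional reaction–diffusion operators with arbitrary positive constant coefficients. It makes no claim about schemes that are positive for just one operator, or for a narrower class.

**Remark 3.2.** Estimate (3.4) does not use the marching structure. Suppose that $R_N$ comes from any unconditionally positive scheme and has numerator and denominator of degree at most $N_1\ge1$. When $\mathcal E$ is small, (3.4) shows that $\operatorname{Re}R_N(\tau+ij\pi\tau)$ has sign $(-1)^j$ for $0\le j\le c/\sqrt{\mathcal E}$. The function $\xi\mapsto\operatorname{Re}R_N(\tau+i\xi)$ has at most $2N_1$ real zeros. Hence $\mathcal E\ge c'N_1^{-2}$, and no such scheme with $N_1=O(N)$ has order greater than two.

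## 4. Leapfrog scheme and the optimality system

We now leave the marching class. Take the leapfrog system of [1] on $2N$ levels, with the shift $\sigma=18\log N$ and $W^0=y_0$:
$$\begin{aligned}\frac{W^{j+1}-W^{j-1}}{2\tau}+(A+\sigma I)W^j&=0,\qquad1\le j<2N,\\ \frac{W^{2N}-W^{2N-1}}\tau+(A+\sigma I)W^{2N}&=0.\end{aligned}\tag{4.1}$$
Add the single solve $(I+A)W^*=y_0$. Sources are included by (2.4).

**Theorem 4.1.** *There are absolute constants $C$ and $N_0$ such that, for $N\ge N_0$, there are real weights, independent of $A$, for which*
$$Y^n=\alpha_n^*W^*+\sum_{j=0}^{2N}\alpha_{nj}W^j,\qquad0\le n\le N,$$
*is an averaging scheme with variance $C\tau^2$. In particular, this scheme is unconditionally positive and satisfies (2.5) with $v=C\tau^2$.*

*Proof.* Write (4.1) as $((D+\sigma I)\otimes I+I\otimes A)W=e_1\otimes y_0/(2\tau)$. With $H=\operatorname{diag}(1,\dots,1,\frac12)$ we have
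$$HD+D^TH=\tau^{-1}e_{2N}e_{2N}^T.$$
So the system has the form (2.2). The kernel of $W$ is $e^{-\sigma s}\varphi(s)$, where $\varphi(s)=e^{-sD}e_1/(2\tau)$ has Euclidean norm at most $CN$.

Fix an even Schwartz function $k\ge0$ with $k(0)>0$ whose Fourier transform $\hat k$ belongs to $C_c^\infty(-1,1)$. The square of a suitable band-limited function will do. Let $k_\tau(s)=\tau^{-1}k(s/\tau)$. For $a\in[0,\frac43]$ define
$$c_j(s)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\hat k(\sin\vartheta)\,e^{iN(s-a)\sin\vartheta}\big(e^{ij\vartheta}-(-1)^je^{-ij\vartheta}\big)\,d\vartheta.$$
These functions are uniformly bounded and satisfy
$$c_0=0,\qquad c_1(s)=2\tau k_\tau(s-a),\qquad c_{j+1}-c_{j-1}=2\tau c_j'.$$
In particular they are real. For $\mathbf c=(c_1,\dots,c_{2N})^T$, only the last two components of $\mathbf c'+D^T\mathbf c$ can be nonzero. They equal
$$-\frac{c_{2N}}{2\tau}\qquad\text{and}\qquad\frac{2c_{2N}+c_{2N+1}}{2\tau}.$$

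Let $0\le s\le\frac53$ and $j\in\{2N,2N+1\}$. The phases $N(s-a)\sin\vartheta\pm j\vartheta$ have first derivative at least $N/3$ in modulus, and higher derivatives $O(N)$. Repeated integration by parts shows that $c_j(s)=O(N^{-\infty})$ uniformly, that is, $O(N^{-L})$ for every $L$. Integrating
$$\frac d{ds'}\,\mathbf c(s')^T\varphi(s-s')=\big(\mathbf c'(s')+D^T\mathbf c(s')\big)^T\varphi(s-s')$$
over $[0,s]$ gives
$$\mathbf c(0)^T\varphi(s)=k_\tau(s-a)+O(N^{-\infty}),\qquad0\le s\le\tfrac53.\tag{4.2}$$
For $s>\frac53$ we have $s-a\ge\frac13$, and so
$$e^{-\sigma(s-a)}|\mathbf c(0)^T\varphi(s)|\le CN^2e^{-\sigma(s-a)}\le CN^{-4}e^{-s}.\tag{4.3}$$

The vector $e^{\sigma a}\sum_{j\ge1}c_j(0)W^j+N^{-3}W^*$ has kernel
$$K_a(s)=e^{-\sigma(s-a)}\mathbf c(0)^T\varphi(s)+N^{-3}e^{-s}.$$
Since $e^{\sigma a}\le N^{24}$, (4.2) and (4.3) imply, for large $N$,
$$0\le K_a(s)-\mathbf 1_{s\le5/3}\,e^{-\sigma(s-a)}k_\tau(s-a)\le2N^{-3}e^{-s}.$$
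Thus $K_a\ge0$. Its mass is bounded below by a positive constant, as one sees by integrating over $[a,a+\tau]$.

Put $x=(s-a)/\tau$. For large $N$, the factor $e^{-\sigma(s-a)}$ is at most $2$ if $x\ge-\sqrt N$, and at most $N^{24}\le|x|^{48}$ otherwise. Since $k$ is a Schwartz function, the probability measure $\nu_a$ obtained by normalizing $K_a$ satisfies
$$\int(s-a)^2\,d\nu_a\le C\tau^2.$$
Its mean $\bar s(a)>0$ depends continuously on $a$, and $|\bar s(a)-a|\le C\tau$.

If $t_n\ge\bar s(0)$, choose $a$ with $\bar s(a)=t_n$ and put $\mu_n=\nu_a$. Otherwise let $\mu_n$ be the convex combination of $\delta_0$ and $\nu_0$ with mean $t_n$. In both cases (2.3) holds with $v=C\tau^2$. ∎

**Remark 4.1.** Theorem 4.1 is an existence result. Its weights are dense and may grow like a high power of $N$, so they can amplify solver and rounding errors. The positivity comes from this global post-processing, and is not a property of the original scheme in [1].

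We return to (1.1). Let $A=-\Delta_h$ be the standard finite difference Laplacian on a uniform grid of width $h$, and fix an averaging scheme with variance $v$. Let $S(y_0,F)$ be the exact solution of (1.2) with source $F$. Let $S_\tau(y_0,F)$ be the piecewise linear interpolant of the numerical solution. We omit the first argument when it is zero, and write $(\mathcal JF)(t)=F(1-t)$. With the data restricted to the spatial grid, the discrete optimality system is
$$Y=S_\tau(y_0,f-P/\gamma),\qquad P=\mathcal JS_\tau\mathcal J(Y-y_d).\tag{4.4}$$
By Lemma 2.1, its state and adjoint solution operators preserve nonnegativity for every $h$.

**Theorem 4.2.** *Let $d\le3$, and assume that the solution of (1.1) satisfies $y,p\in C^4(\overline Q)$. There is $v_0>0$, depending only on $\gamma$, such that (4.4) has a unique solution whenever $v+\tau^2\le v_0$. In that case*
$$\max_{0\le n\le N}\big(\|Y^n-y(t_n)\|+\|P^n-p(t_n)\|\big)\le C(v+\tau^2+h^2),$$
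*where $C$ depends only on $\gamma$, $y$ and $p$.*

*Proof.* Let $I_\tau$ denote linear interpolation in time, and put $e=Y-I_\tau y$ and $\eta=P-I_\tau p$. The spatial truncation errors are $O(h^2)$ and the interpolation errors are $O(\tau^2)$. Also, $\|A\partial_ty(1)\|$ and $\|A\partial_tp(0)\|$ are bounded independently of $h$. Hence (2.5) gives
$$e=-S_\tau\eta/\gamma+r_1,\qquad\eta=\mathcal JS_\tau\mathcal Je+r_2,\tag{4.5}$$
with $\max_t(\|r_1\|+\|r_2\|)\le C(v+\tau^2+h^2)$.

Let $|\cdot|_h$ be the discrete $L^2(\Omega)$ norm, and put $|F|_*=\max_t|F(t)|_h$. For $w=SF$, testing the equation with $w'$ gives $\int_0^s|w'|_h^2\le s|F|_*^2$. Therefore
$$|w(s)-w(t)|_h\le|s-t|^{1/2}(s+t)^{1/2}|F|_*.$$
By (2.3), (2.6) and the Cauchy–Schwarz inequality,
$$|(S_\tau-S)F|_*\le C(v+\tau^2)^{1/4}|F|_*.\tag{4.6}$$

The operator $\mathcal JS\mathcal J$ is the adjoint $S^*$ for the space-time $L^2$ inner product. Rewrite (4.5) as $e=-S\eta/\gamma+\tilde r_1$ and $\eta=S^*e+\tilde r_2$. As in [1], the coupling terms cancel:
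$$\gamma(e,e)+(\eta,\eta)=\gamma(\tilde r_1,e)+(\tilde r_2,\eta).$$
Both $S$ and $S^*$ are bounded from the space-time $L^2$ norm to $|\cdot|_*$. Using (4.6), we obtain
$$|e|_*+|\eta|_*\le C_\gamma\big(|r_1|_*+|r_2|_*\big)+C_\gamma(v+\tau^2)^{1/4}\big(|e|_*+|\eta|_*\big).$$
For small $v_0$ the last term is absorbed. The same estimate with zero data proves that the square linear system (4.4) is invertible.

It remains to pass to the maximum norm. The normalized eigenvectors of $A$ are bounded by $2^{d/2}$, and the eigenvalue with multi-index $j$ is at least $4|j|^2$. Hence
$$\|e^{-sA}w\|\le\Big(2^d\sum_je^{-8|j|^2s}\Big)^{1/2}|w|_h\le s^{-d/4}|w|_h.$$
Since $d\le3$, it follows that $\|SF(s)\|\le4(1+s)|F|_*$, and then $\max_t\|S_\tau F\|\le8|F|_*$ by (2.6). Substitution in (4.5) completes the proof. ∎

## 5. Conclusions

Unconditional positivity does not restrict linear time stepping to first order. For A-stable marching schemes with $q$ solves per step, bounded storage, and coefficients that may depend on the step size, the exact barrier is $4q/(2q+1)$. With one solve per step it is attained by the closed-form scheme (2.7). A one-shot leapfrog system with global post-processing attains order two. For smooth solutions and small steps, these orders carry over to the parabolic optimality system in the maximum norm, with no relation between $\tau$ and $h$.

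All results concern linear problems with a time-independent operator, in exact arithmetic. We have not optimized the constants for $q\ge2$ or carried out numerical experiments. Two questions remain: the corresponding barrier for time-dependent operators, which arise in bilinear control, and the construction of a well-conditioned positive scheme of order two.

## Appendix A: A damped Padé approximation

Let
$$\Pi_j(w)=\sum_{i=0}^j\frac{(2j-i)!\,j!}{(2j)!\,i!\,(j-i)!}\,w^i,$$
and let $\pi_j>0$ be its leading coefficient. We use two classical facts about diagonal Padé approximation [20]: the zeros of $\Pi_j$ lie in the open left half-plane, and
$$e^w\Pi_j(-w)-\Pi_j(w)=O(w^{2j+1}).\tag{A.1}$$

**Lemma A.1.** *For every $q\ge1$ there are $a,\ell_0,C>0$ such that, for $\ell\ge\ell_0$ and $\varepsilon=a/\ell$, the function*
$$r(w)=\frac{\Pi_q(-w)+\varepsilon w\Pi_{q-1}(-w)}{\Pi_q(w)+\varepsilon w\Pi_{q-1}(w)}$$
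*has the following properties. Its denominator has no zeros in $\operatorname{Re}w\ge-3/\ell$, and $|r(w)|\le1$ for $\operatorname{Re}w\ge0$. Near zero, $e^wr(w)-1=O(\varepsilon|w|^{2q}+|w|^{2q+1})$. For $|\operatorname{Re}z|\le3$ and $0\le n\le\ell^{2q+1}$,*
$$\big|e^{nz/\ell}r(z/\ell)^n-1\big|\le Cn\ell^{-2q-1}(1+|z|)^{2q+1}.\tag{A.2}$$

*Proof.* For $0\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small, the zeros of the denominator stay in a compact subset of the open left half-plane. Hence $g(w)=e^wr(w)$ and $g'(w)$ are uniformly bounded in a fixed strip $|\operatorname{Re}w|\le c_0$. By (A.1), in this strip and with $\varrho=\min(|w|,1)$,
$$|g(w)-1|\le C(\varepsilon\varrho^{2q}+\varrho^{2q+1}),\qquad|g'(w)|\le C(\varepsilon\varrho^{2q-1}+\varrho^{2q}).\tag{A.3}$$

The polynomial $\Pi_q(w)\Pi_{q-1}(-w)-\Pi_q(-w)\Pi_{q-1}(w)$ has degree at most $2q-1$, and it is $O(w^{2q-1})$ by (A.1). It therefore equals $2(-1)^{q-1}\pi_q\pi_{q-1}w^{2q-1}$. Substituting $w=i\xi$ gives
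$$1-|r(i\xi)|^2=\frac{4\varepsilon\pi_q\pi_{q-1}\xi^{2q}}{|\Pi_q(i\xi)+i\varepsilon\xi\Pi_{q-1}(i\xi)|^2}.$$
Consequently
$$|g(i\xi)|\le1-c\,\varepsilon\min(|\xi|,1)^{2q},\tag{A.4}$$
and $|r|\le1$ in the right half-plane by the maximum principle.

Now let $\varepsilon=a/\ell\le\varepsilon_0$ and $w=x+i\xi$ with $|x|\le3/\ell\le c_0$. Put $\nu=\ell\min(|\xi|,1)$. Integrating $g'$ from $i\xi$ to $w$ and using (A.3) and (A.4), we find
$$|g(w)|\le1+\ell^{-2q-1}\big[-ca\nu^{2q}+Ca(1+\nu)^{2q-1}+C(1+\nu)^{2q}\big],$$
where $c$ and $C$ do not depend on $a$. Fix $a>C/c$, and then choose $\ell_0$ large. The bracket is a polynomial in $\nu$ with negative leading coefficient, so it is bounded above for $\nu\ge0$. Thus $|g(w)|^j\le C$ for $0\le j\le\ell^{2q+1}$. It follows that $|g(w)^n-1|\le Cn|g(w)-1|$, and (A.3) with $w=z/\ell$ gives (A.2). ∎
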